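# Entry-Specific Minimax Rates for Matrix Completion Beyond Low Rank under Monotone Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of individual entries of a noisy matrix that is sampled with very uneven probabilities. The matrix follows a latent factor model with an arbitrary unknown spectrum, so it may have full rank and no spectral gap. To each entry we attach an *effective degree*, computed from the sampling probabilities by a percolation fixed point and a maximum flow. A polynomial-time algorithm estimates each entry at the rate that uniform sampling with this degree would give, and a lower bound is governed by the same quantity. For polynomially decaying spectra, this determines the minimax risk of every entry under every monotone or piecewise monotone sampling matrix, up to logarithmic factors.

## I. Introduction

Matrix completion asks for the entries of a matrix from a noisy sample of them. In rating data the sample is far from uniform, and the matrix is rarely of exactly low rank. A few strong factors are followed by many weak ones, and one expects to learn more of them for active users and popular items.

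Xi, Yu and Chen [1] gave entry-specific bounds for a well-conditioned low-rank matrix with monotone sampling probabilities. Their upper bound depends on the best square submatrix for the entry. Their lower bound depends on the expected number of observations in its row and column. The two agree for certain block patterns, but in general they are polynomially far apart.

This leaves two questions. Which feature of the sampling probabilities decides how much of the spectrum can be learned at a given entry? Can one efficient algorithm reach that limit at all entries?

We answer both through an effective degree $d_{ij}(r)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the spectrum of the model. Without knowing it, our algorithm has squared error at most

$$\min_r\Big\{\frac{r}{d_{ij}(r)}+\sum_{t>r}\lambda_t^2\Big\},$$

up to logarithmic factors in front and in the argument of $d_{ij}$. Over the class $\lambda_t\le t^{-\beta}$, the minimax risk of entry $(i,j)$ is $r_{ij}^{1-2\beta}$ up to logarithms, where $r_{ij}$ solves $d_{ij}(r)=r^{2\beta}$. Each entry thus has its own effective rank. No lower bound on the probabilities is assumed.

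### A. Related Work

Approximately low-rank matrices are well understood in average error under uniform sampling [2], [3], [4], and [2] also gives weighted bounds for product sampling. Entrywise guarantees such as [6], [7], [8] require the nonzero singular values to stand above the noise. Chen, Xi and Yu [5] show that effective resistance governs the entry-specific risk of additive matrices on arbitrary patterns, and they treat rank-one matrices using disjoint paths. Letting the embedding dimension depend on popularity was proposed in [9]. We know of no earlier matching entry-specific bounds for decaying spectra under general monotone sampling.

Several ingredients have precedents. The fixed point is a piecewise linear version of the survival equation for inhomogeneous random graphs [12], and similar equations describe inhomogeneous spiked models [10], [11]. The threshold $\sqrt{nK}$ in our first example is familiar from unbalanced subspace estimation [13]. The algorithm draws on subspace iteration [14], path-based estimators [21] and Schur-complement completion [15]. The lower bound combines information percolation [16], [17] with a rotation argument of the kind used in group synchronization [18].

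## II. Problem setup

*Notation:* The matrix is $n\times m$ with $m\le n$, and $n$ exceeds an absolute constant. The letters $c,C$ denote absolute constants, and $x\lessapprox y$ means $x\le y\log^Cn$. We put $\Gamma=\lceil\log n\rceil^{C_0}$ for a large absolute integer $C_0$. Unmarked norms are Euclidean or operator norms, and $\|U\|_{2\to\infty}$ is the largest row norm. Rows and columns are both called *vertices*. We extend $n\times m$ matrices symmetrically to pairs of vertices, with zeros on pairs from the same side.

### A. Latent Variable Model

Let $M_{kl}=a_k^\top Wb_l$, where $W$ is an unknown $N\times N$ matrix with singular values $\lambda_t$ and $N\le n^2$. We observe $\Omega$ and $Y=\Omega\circ(M+E)$. The variables $\Omega_{kl}\sim\mathrm{Bernoulli}(P_{kl})$ are independent of each other and of everything else.

**Assumption 1 (Model).**

1. $\|W\|_F\le1$.
2. The factors are independent. Each factor $a$ satisfies $\mathbb E e^{\langle a,x\rangle^2/16}\le2$ for all unit $x$, and $\|\mathbb Eaa^\top-I\|\le\delta:=\log^{-12}n$.
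3. Given the factors, the $E_{kl}$ are independent and centered, with $\mathbb Ee^{E_{kl}^2/16}\le2$. The law of $E_{kl}$ depends on the factors only through $(a_k,b_l)$.

After rescaling, the model of [1] is the case of standard Gaussian factors, Gaussian noise and $W\propto I_r$.

### B. Monotone Sampling Probabilities

As in [1], $P$ is known. We need monotonicity only locally, an extension suggested there.

**Assumption 2 (Piecewise monotonicity).** The rows are partitioned into at most $\log n$ known ordered *communities*, and so are the columns. On each product of a row community and a column community, $P$ is nonincreasing in both indices.

With one community on each side, we call $P$ monotone.

## III. Algorithm: chained submatrix completion

### A. Effective degree

Let $V_r$ be the set of vertices left after deleting the first $r$ vertices of each community. For $\tau>0$, let $s\in[0,1]^{V_r}$ be the largest solution of

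$$s_v=\min\Big\{1,\ \tau\sum_{v'\in V_r}P_{vv'}s_{v'}\Big\}.\tag{1}$$

The right side is monotone in $s$. Hence $s$ is also the largest vector with $0\le s\le1$ and $s\le\tau Ps$, and a linear program finds it.

Given an entry $(i,j)$, add terminals $i^\circ,j^\circ$ to $V_r$. For rows $k$ and columns $l$ in $V_r$, assign the undirected capacities

$$\operatorname{cap}(i^\circ,l)=\tau P_{il}s_l,\qquad \operatorname{cap}(k,l)=\frac{\tau P_{kl}s_ks_l}{r},\qquad \operatorname{cap}(k,j^\circ)=\tau P_{kj}s_k.$$

Call $(r,\tau)$ *feasible* if one unit can flow from $i^\circ$ to $j^\circ$. Feasibility persists when $\tau$ increases or $r$ decreases. The *effective degree* is

$$d_{ij}(r)=\sup\{1/\tau:(r,\tau)\text{ is feasible}\},\qquad\sup\emptyset=0.$$

Informally, a component with $\lambda_t^2=\tau$ behaves as if each observation were kept with probability $\tau$. Then $s_v$ is the chance that $v$ stays attached to a large cluster. The factor $1/r$ appears because $r$ such components must be aligned across every cut.

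Cutting at a terminal bounds $d_{ij}(r)$ by the corresponding degree, and $s\ne0$ forces $\tau\|P\|\ge1$. For monotone $P$ and $2r\le k\le m$, put $p_k=\min\{P_{\max\{i,k\},k},P_{k,\max\{j,k\}}\}$. At $\tau=2/(kp_k)$ we have $s=1$ on the indices in $(r,k]$, and a uniform flow through them carries one unit. Therefore

$$\tfrac12kp_k\le d_{ij}(r)\le\min\Big\{\sum_lP_{il},\ \sum_{k'}P_{k'j},\ \|P\|\Big\}.\tag{2}$$

The upper bound of [1] uses $\max_kkp_k$, and its lower bound uses the two degrees.

### B. Combs of submatrices

Given $r$ and $\tau$, set

$$Q=\lceil\log^4n\rceil,\quad\kappa=\lceil\log^{32}n\rceil,\quad\rho=r\lceil\log^5n\rceil,$$
$$R=8Q\kappa\rho,\quad\tau_1=16Q^3\kappa\tau,\quad\theta^2=\kappa\tau_1.$$

A *comb* is a tree of disjoint *groups*. Each group is a set of rows or a set of columns, and adjacent groups lie on opposite sides. The tree has a *spine*

$$I_0=\{i\},\ J_1,\ I_1,\ \dots,\ J_q,\ I_q,\ J_{q+1}=\{j\}.$$

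Each interior spine group $G_0$ starts a path $G_0,\dots,G_e$ with $e\ge0$, called its *tooth*. The last group $G_e$ is its *anchor* and has $\rho$ elements.

Anchors, $\{i\}$ and $\{j\}$ have *nominal size* $N_G=\rho$. All other groups have $N_G=|G|/\kappa$. Each edge carries a number $p_{GG'}>0$ that bounds $P$ from below on $G\times G'$. The *count* of a path $G_0,\dots,G_t$, with $t\ge0$, is

$$N_{G_0}\prod_{u=1}^t\tau_1\,p_{G_{u-1}G_u}N_{G_u}.$$

It does not depend on the direction of the path.

**Lemma 1.** If $(R,\tau)$ is feasible, one can find in polynomial time a comb with at most $Q$ groups in which every path with at most one spine edge has count at least $\rho$.

### C. The estimator

Let $\bar Y_{kl}=Y_{kl}/P_{kl}$. For each tooth, form the $|G_0|\times\rho$ matrix

$$F_{G_0}=\frac1{\sqrt\rho}\cdot\frac{\bar Y_{G_0G_1}}{\theta|G_0|}\cdots\frac{\bar Y_{G_{e-1}G_e}}{\theta|G_{e-1}|}.$$

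Define a $q\times q$ block matrix $H$ and block vectors $y,z$ by their nonzero blocks:

$$H_{tt}=F_{I_t}^\top\bar Y_{I_tJ_t}F_{J_t}/\theta,\qquad H_{t,t+1}=-F_{I_t}^\top\bar Y_{I_tJ_{t+1}}F_{J_{t+1}}/\theta,$$
$$y_1=F_{J_1}^\top\bar Y_{J_1i}/\theta,\qquad z_q=F_{I_q}^\top\bar Y_{I_qj}/\theta.$$

The estimate comes from one ridge regression:

$$\hat w=\arg\min_w\ \|H^\top w-y\|^2+\|w\|^2,\qquad\hat M^{r,\tau}=\theta\langle z,\hat w\rangle.\tag{3}$$

If $\theta^2\rho>1$, we set $\hat M^{r,\tau}=0$ instead. In words, row $i$ is imitated by a combination of the rows in $I_1$, which is imitated by a combination of the rows in $I_2$, and so on. The last combination is evaluated on column $j$.

We choose $r$ by Lepski's method. For $\varepsilon=1,\frac12,\frac14,\dots$, let $r(\varepsilon)$ be the largest $r$ for which $(R,\varepsilon/r)$ is feasible. Stop when there is none, which happens once $\varepsilon<1/n$. Let $\Gamma_1$ be a large fixed power of $\log n$. Starting from $[-\sqrt{\Gamma_1},\sqrt{\Gamma_1}]$, intersect in turn with the intervals

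$$\hat M^{r(\varepsilon),\,\varepsilon/r(\varepsilon)}\pm\sqrt{\Gamma_1\varepsilon}.$$

The output $\hat M_{ij}$ is the midpoint of the last nonempty intersection. The procedure uses polynomially many arithmetic operations.

### D. Illustrating example

Let $m=n$. Suppose the first $K$ rows and the first $K$ columns are fully observed and nothing else is, with $2r\le K\le n/2$. Outside the $K\times K$ corner, (2) gives $d_{ij}(r)\asymp K$. Inside it,

$$d_{ij}(r)\asymp\min\{\sqrt{nK},\ K^2/r\}.\tag{4}$$

For the upper bound, note that $\|P\|\le\sqrt{2nK}$. Also, the cut whose $i^\circ$ side holds the rows up to $K$ and the columns beyond $K$ has capacity at most $2\tau K^2/r$.

For the lower bound, take $\tau=4\max\{(nK)^{-1/2},r/K^2\}$. Then $s=1$ on $(r,K]$ and $s\ge\min\{1,\tau K/2\}$ beyond $K$. One unit flows uniformly through the outer columns, inner rows, inner columns and outer rows.

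The two quantities used in [1] equal $K$ and $n$ here, and (4) can be polynomially far from both.

## IV. Theoretical Guarantees

### A. Upper bound for our algorithm

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-n^{-10}$, every entry satisfies

$$(\hat M_{ij}-M_{ij})^2\le\Gamma\min\Big\{1,\ \min_{r\ge1}\Big(\frac{r}{d_{ij}(\Gamma r)}+\sum_{t>r}\lambda_t^2\Big)\Big\}.$$

The same bound holds for the mean squared error.

In the model and scaling of [1], with noise level $\sigma$, Theorem 1 and (2) give an error $\lessapprox(\sqrt r+\sigma)\sqrt{r/\max_kkp_k}$. This recovers the rate of [1] with a smaller power of $r$ and a larger power of $\log n$.

### B. Minimax lower bound

**Theorem 2.** Let Assumption 2 hold. Fix $(i,j)$, $r\le n$ and $0<\tau<1/d_{ij}(r)$. There is a model satisfying Assumption 1, with Gaussian factors, rank at most $\Gamma r$ and $\lambda_1^2\le\tau$, in which every estimator satisfies

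$$\mathbb P\Big[(\hat M_{ij}-M_{ij})^2\ge\frac{\min\{r\tau,1\}}{\Gamma}\Big]\ge\frac13.$$

The estimator may know the model. If $i,j\in V_{2r}$, one can take i.i.d. standard Gaussian factors and $W$ a multiple of the identity.

The tolerance $\delta$ in Assumption 1 is therefore needed only when $i$ or $j$ is among the first $2r$ vertices of its community.

**Corollary 1.** Fix $\beta>1/2$, and let $\mathcal F_\beta$ be the class of models satisfying Assumption 1 with $\lambda_t\le t^{-\beta}$. Let $r_{ij}$ be the largest $r$ with $d_{ij}(r)\ge r^{2\beta}$, or $1$ if there is none. There is a constant $C_\beta$ such that, for every $P$ satisfying Assumption 2 and every entry,

$$\frac{r_{ij}^{1-2\beta}}{\log^{C_\beta}n}\le\inf_{\hat M_{ij}}\sup_{\mathcal F_\beta}\mathbb E(\hat M_{ij}-M_{ij})^2\le r_{ij}^{1-2\beta}\log^{C_\beta}n.$$

The algorithm attains the upper bound without knowing $\beta$.

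Take $\beta=1$ and $K=\sqrt n$ in (4). Up to logarithms, a corner entry has minimax risk $n^{-1/3}$, while its degrees would suggest $n^{-1/2}$. The rule of [1] keeps only the corner, and Theorem 2 applied to those data limits every subroutine to $n^{-1/4}$.

### C. Example: power-law $P$

Let $m=n$ and $P_{kl}=\alpha_k\alpha_l$, where $\alpha_k=\min\{1,(K/k)^\gamma\}$, $K\le n$ and $\gamma\in(1/2,1)$ is fixed. Put $x=\max\{i,j,K\}$. For $r\le x/2$,

$$d_{ij}(r)\asymp xP_{xx}=K^{2\gamma}x^{1-2\gamma}.$$

The lower bound is (2). For the upper bound, (1) gives $s_k=\min\{1,\tau A\alpha_k\}$ with $A=\sum_k\alpha_ks_k$. Feasibility requires $\tau A\alpha_x\ge1$, so $\tau A=(x'/K)^\gamma$ for some $x'\ge x$. Summing over $k$ gives $A=O(K^\gamma x'^{1-\gamma})$, and hence $1/\tau=O(K^{2\gamma}x^{1-2\gamma})$.

Here a single square submatrix is rate optimal. The smaller of the two degrees overstates $d_{ij}(r)$ by a factor $(n/x)^{1-\gamma}$.

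## V. Key ideas of proof

### A. Stability along a comb

Each step along a tooth acts approximately as multiplication by $W/\theta$. Weak components therefore do not grow going forward, and strong components do not grow going backward. Every intermediate vector is then controlled by the values at the ends of the teeth. Errors add along the comb, and no spectral gap is needed.

**Theorem 3.** Take a comb from Lemma 1, and suppose that $\theta^2\rho\le1$ and $\sum_{t>r}\lambda_t^2\le r\tau$. Let $w_0\in\mathbb R$ and $w\in\mathbb R^{q\rho}$ be functions of $(H,y)$. With probability at least $1-n^{-17}$,

$$|\theta\langle z,w\rangle-w_0M_{ij}|\lessapprox\theta\big(\sqrt\rho\,|w_0|+\|w\|+\|H^\top w-w_0y\|\big).$$

### B. From percolation to lower bounds

Let $D=\lceil6\log n\rceil+1$, $h=32Dr\lceil\log n\rceil$ and $B\le4D$. Consider models of the form

$$M_{kl}=\lambda\,\tilde a_k^\top(W_{kl}\otimes I_h)\tilde b_l,\qquad\lambda=\frac{\sqrt{\eta/6}}{10D\log^2n}.\tag{5}$$

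Here $\tilde a_k,\tilde b_l$ are independent standard Gaussian vectors made of $B$ blocks in $\mathbb R^h$. The value $M_{kl}+E_{kl}$ is a random sign with mean $M_{kl}$ if $|M_{kl}|\le1$, and equals $M_{kl}$ otherwise. This noise satisfies Assumption 1.

Fix unit vectors $f,f'\in\mathbb R^B$. Suppose that each of $W_{kl}$, $f^\top W_{il}$, $W_{kj}f'$ and $f^\top W_{ij}f'$ has at most $10D$ nonzero entries, all in $[-1,1]$.

Call the vertices in $V_r\setminus\{i,j\}$ *ordinary*. The *layered graph* has nodes $i$, $j$, and $(v,t)$ for ordinary $v$ and $t\le B$. For ordinary $k$ and $l$:

- entry $(k,l)$ owns the edges $(k,t)(l,t')$ with $(W_{kl})_{tt'}\ne0$;
- entry $(i,l)$ owns the edges $i\,(l,t)$ with $(f^\top W_{il})_t\ne0$;
- entry $(k,j)$ owns the edges $(k,t)\,j$ with $(W_{kj}f')_t\ne0$.

Place the edges of each entry in $10D$ slots, some of them empty. Independently, each entry chooses a uniform slot and opens it with probability $\eta P_{kl}$. In row $i$ and column $j$ this probability is $\eta hP_{kl}$. Let $X$ be the least number of open edges whose removal leaves no open path from $i$ to $j$.

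**Theorem 4.** There is an absolute constant $c_0>0$ such that, if $\eta h\le c_0$ and $\mathbb EX\le c_0h$, every estimator of $M_{ij}$ has squared error at least $c\lambda^2h(f^\top W_{ij}f')^2$ with probability at least $1/3$.

The proof rotates one side of a cut by an angle of order $h^{-1/2}$. The cut supplied by infeasibility controls the long open paths, but a very popular row or column can also create many short ones. We remove those by choosing couplings $W_{kl}$ that telescope.

## VI. Discussion

The effective degree gives the minimax rate of every entry under piecewise monotone sampling, for each class of polynomially decaying spectra. The logarithmic powers are large and have not been optimized, and we report no experiments.

The bounds concern noise of constant order, and the lower bound uses sign-valued observations. They are minimax over classes of spectra, so a well-conditioned matrix of small rank may be easier to estimate. We do not treat vanishing noise, unknown $P$, or $P$ without monotone structure.

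## Appendix A: Technical Lemmas

We use the matrix Bernstein inequality [19] in the following form, obtained by truncation. Let $X_t$ be at most $n^2$ independent centered matrices with dimensions at most $3n^2$. Suppose each $\|X_t\|$ has sub-exponential norm at most $b$, and both $\sum\mathbb EX_tX_t^\top$ and $\sum\mathbb EX_t^\top X_t$ have norm at most $\sigma^2$. Then, with probability at least $1-n^{-20}$,

$$\Big\|\sum X_t\Big\|\le C\big(\sigma\sqrt{\log n}+b\log^2n\big).$$

Write $a_v$ for the factor of any vertex $v$, and put $\Sigma_G=|G|^{-1}\sum_{v\in G}a_va_v^\top$. Each bound in Lemmas 2 and 3 fails with probability at most $n^{-20}$.

**Lemma 2.** We have $\max|M_{kl}|\le C\log n$. If $S$ is fixed, $\|S\|\le2$ and $\|S\|_F^2\le k\le3|G|$, then

$$\max_v\|S^\top a_v\|\le C\sqrt{k\log n},\qquad\|S^\top(\Sigma_G-\mathbb E\Sigma_G)S\|\le C\log^2n\sqrt{k/|G|}.$$

*Proof.* By the triangle inequality, $\|S^\top a_v\|^2$ has sub-exponential norm at most $Ck$. This gives the first displayed bound. Taking $S=W$ and conditioning on $a_k$ bounds $M_{kl}$. Cauchy–Schwarz gives $\big\|\mathbb E\|S^\top a_v\|^2S^\top a_va_v^\top S\big\|\le Ck$, so Bernstein's inequality gives the last bound. ∎

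**Lemma 3.** Condition on factors with $\max|M_{kl}|\le C\log n$. Let $Z=\bar Y-M$, and let $P\ge p$ on $G\times G'$. For fixed matrices $U,V$,

$$\|V^\top Z_{GG'}U\|\le C\log^3n\Big(\frac{\|V\|\|U\|_F+\|V\|_F\|U\|}{\sqrt p}+\frac{\|V\|_{2\to\infty}\|U\|_{2\to\infty}}p\Big).$$

*Proof.* The entries of $Z_{GG'}$ are independent and centered. Their variances are at most $C\log^2n/p$, and their sub-exponential norms are at most $C\log n/p$. Apply Bernstein's inequality. ∎

**Lemma 4.** Let $s$ be the largest solution of (1), and let $\mathcal U=\{v:s_v<1\}$. Then $\tau\|P_{\mathcal{UU}}\|\le1$. If $\eta\le\tau/2$, $\pi\le1$ and $\pi'\le\min\{1,\eta P\pi+\psi\}$ on $V_r$, then

$$\|(\pi'-s)_+\|\le\tfrac12\|(\pi-s)_+\|+\big\|(\psi-\tau Ps/2)_+|_{\mathcal U}\big\|.$$

*Proof.* Suppose $\tau\|P_{\mathcal{UU}}\|>1$. Adding a small multiple of a nonnegative top eigenvector of $P_{\mathcal{UU}}$ to $s$ preserves $s\le\min\{1,\tau Ps\}$, which contradicts maximality.

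Both $(\pi-s)_+$ and $(\pi'-s)_+$ vanish outside $\mathcal U$. On $\mathcal U$ we have $s=\tau Ps$, so $\pi'-s\le\eta P(\pi-s)+\psi-(\tau-\eta)Ps$. The claim follows. ∎

## Appendix B: Proofs for Sections III and V

### A. Proof of Lemma 1

*Classes.* In each community, introduce a class $\alpha$ for every number $n_\alpha=2^tR$, $t\ge0$, that is smaller than the size of the community. Its *block* consists of the existing positions in $(n_\alpha,2n_\alpha]$, and its *pool* of the positions in $(n_\alpha/2,n_\alpha]$. The blocks partition $V_R$, the pools are disjoint, and there are at most $3\log^2n$ classes.

Let $\sigma_\alpha$ be the maximum of $s$ on the block, and put $N_\alpha=n_\alpha/(8Q\kappa)\ge\rho$. Let $p_{\alpha\alpha'}$ be the value of $P$ at the last elements of the two pools. It bounds $P$ from below on the pools and from above on the blocks. Define $p_{i\alpha}$ and $p_{\alpha j}$ in the same way.

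*Spine.* Contract each block in the network. A unit flow still exists and there are at most $Q^2$ edges. So some simple path from $i^\circ$ to $j^\circ$ has all capacities at least $Q^{-2}$. On its interior edges and terminal edges, respectively,

$$\tau_1p\,(N_\alpha\sigma_\alpha)(N_{\alpha'}\sigma_{\alpha'})\ge\rho,\qquad\tau_1p\,N_\alpha\sigma_\alpha\ge1.\tag{6}$$

*Teeth.* By (1), each class with $\sigma_\alpha>0$ has a successor $\alpha'$ with $\tau_1p_{\alpha\alpha'}N_{\alpha'}\sigma_{\alpha'}\ge2\sigma_\alpha$. From a spine class $\alpha_0$, follow successors $\alpha_1,\alpha_2,\dots$, allowing repetitions. Let $A_t$ be the count of $\alpha_0,\dots,\alpha_t$, and put $\omega=N_{\alpha_0}\sigma_{\alpha_0}$. Then $A_t\ge A_t\sigma_{\alpha_t}\ge2^t\omega$.

Stop at the first $e$ with $A_e\rho/N_{\alpha_e}\ge\omega$, so that $e\le\lceil\log_2n\rceil$. Reduce the last nominal size to $\rho$ and update $A_e$. We still have $A_t\ge\omega$ for all $t\le e$. By (6), every path with exactly one spine edge has count at least $\rho$.

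A path inside a tooth, from position $u$ to position $t>u$, has count $N_{\alpha_u}A_t/A_u$. This is at least $\rho$ because the construction did not stop at $u$.

Finally, take each group from its pool, avoiding $i$, $j$ and earlier groups. There is room, since there are at most $Q$ groups and one from class $\alpha$ has at most $n_\alpha/(8Q)$ elements. ∎

### B. Proof of Theorem 3

Rotating the factors, we may assume that $W$ is diagonal and nonnegative. Put $T=W/\theta$ and $\Pi=\min\{T,I\}$, so that $\|\Pi\|_F^2\le2r$. Write $g^+$ and $g^-$ for the parts of a vector on the coordinates where $T\ge1$ and $T<1$.

Remove $\{j\}$ from the comb. Direct the teeth of the $I_t$ toward the spine, the spine edges from rows to columns, and the teeth of the $J_t$ away from the spine. The sources are $I_0$ and the anchors of the $I_t$. The sinks are the anchors of the $J_t$. Each group descends from at most two sources.

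For an arbitrary input $(w_0,w)$, put $x_{I_0}=w_0$, and put $x_G=w_t/\sqrt\rho$ on the anchor of $I_t$. Define

$$x_G=\frac1{\theta|G|}\sum_{G'\to G}\pm\bar Y_{GG'}x_{G'},\qquad g_G=T\sum_{v\in G}x_{G,v}a_v,\qquad\hat g_G=\sum_{G'\to G}\pm g_{G'}.$$

The first and third formulas apply when $G$ is not a source, and the minus sign is used on the edges $I_{t-1}\to J_t$. Then $x_{I_t}=F_{I_t}w_t$. At the anchor of $J_t$, the vector $\sqrt\rho\,x_G$ is the $t$-th block of $H^\top w-w_0y$.

At a source, let $\nu_G=\sqrt\rho\|x_G\|$. Elsewhere let

$$\nu_G^2=\|\hat g_G\|^2+\sum_{G'\to G}\nu_{G'}^2.$$

This is a Euclidean norm on the at most $2\rho$ input coordinates that affect $G$.

Let $\mu_G$ be the least count of a directed path ending at $G$. By Lemma 1, $\rho\le\mu_G\le N_G$. Moreover $\mu_G\le\tau_1p_{GG'}N_G\mu_{G'}$ whenever $G'\to G$.

**Step 1: estimates at each group.** We claim that, with probability at least $1-n^{-18}$, the following hold for all inputs.

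- (a) If $G$ is not a sink, then $\sqrt{\mu_G}\|x_G\|\le\nu_G$ and $\mu_G\|x_G\|_\infty\le\sqrt\rho\,\nu_G$.
- (b) If $G$ is a source, then $\|\Pi\sum_vx_{G,v}a_v\|\le2\nu_G$.
- (c) If $G$ is neither a source nor a sink, then $g_G=T(\hat g_G+e_G)$ with $\|\Pi e_G\|\le2\delta\nu_G$.
- (d) If $G$ is a sink, then $\|\hat g_G^+\|\le2\sqrt\rho\|x_G\|+C\log n\,\|\hat g_G^-\|+\delta\nu_G$.

Lemma 2 with $S=\Pi$ gives, for all vertices and all groups other than the targets,

$$\|\Pi a_v\|\le\sqrt\rho,\qquad\|\Pi(\Sigma_G-I)\Pi\|\le\tfrac12.\tag{7}$$

This proves (b), and (a) is immediate at sources. We continue by induction along the orientation. The vector $x_G$ is the sum of the signal $(\langle a_v,\hat g_G\rangle/|G|)_{v\in G}$ and at most two noise vectors $\xi=\pm Z_{GG'}x_{G'}/(\theta|G|)$.

*Noise.* Choose input coordinates that are orthonormal for $\nu_{G'}$. By (a), the map to $x_{G'}$ is a matrix $U$ with

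$$\|U\|^2\le1/\mu_{G'},\qquad\|U\|_F^2\le2\rho/\mu_{G'},\qquad\|U\|_{2\to\infty}\le\sqrt\rho/\mu_{G'}.$$

The comb is a tree of disjoint groups, so $U$ is independent of $Z_{GG'}$ given the factors. Put $A=\theta^2p_{GG'}|G|\mu_{G'}\ge\kappa\mu_G$.

Apply Lemma 3 with $V$ equal to the identity, to each coordinate vector, and to the matrix with rows $\Pi a_v$. Using (7), $\theta\le1$ and $|G|\ge\rho$, we find that $\|\xi\|$, $\|\xi\|_\infty$ and $\|\Pi\sum_v\xi_va_v\|$ are at most $C\nu_{G'}\log^3n$ times

$$\frac1{\sqrt A}+\frac{\sqrt\rho}A,\qquad\sqrt{\frac\rho{|G|A}}+\frac{\sqrt\rho}A,\qquad\sqrt{\frac\rho A}+\frac\rho A,$$

respectively. Since $C\kappa^{-1/2}\log^3n\le\delta/8$,

$$\max\Big\{\sqrt{\mu_G}\|\xi\|,\ \frac{\mu_G\|\xi\|_\infty}{\sqrt\rho},\ \Big\|\Pi\sum_v\xi_va_v\Big\|\Big\}\le\frac{\delta\nu_G}8.\tag{8}$$

*Signal.* As the input varies, $\hat g_G$ ranges over a subspace of dimension at most $2\rho$ that is independent of the factors in $G$. Let $S_0$ be an orthonormal basis of it.

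If $G$ is not a sink, then $|G|\ge\kappa\mu_G\ge\kappa\rho$. Lemma 2 with $S=[\Pi,S_0]$ gives

$$\|\Pi(\Sigma_G-I)\hat g_G\|\le\tfrac32\delta\|\hat g_G\|,\quad\hat g_G^\top\Sigma_G\hat g_G\le2\|\hat g_G\|^2,\quad|\langle a_v,\hat g_G\rangle|\le C\sqrt{\rho\log n}\,\|\hat g_G\|.$$

Together with (8), these prove (a) and (c).

If $G$ is a sink, then $|G|=\mu_G=\rho$, and $\sqrt\rho$ times the signal has norm $\|\Sigma_G^{1/2}\hat g_G\|$. By (7), $\|\Sigma_G^{1/2}\hat g_G^+\|\ge\|\hat g_G^+\|/2$. Lemma 2, applied to a basis of the span of the vectors $\hat g_G^-$, gives $\|\Sigma_G^{1/2}\hat g_G^-\|\le C\log n\,\|\hat g_G^-\|$. With (8), this proves (d).

**Step 2: control by the ends.** Put

$$b=\sqrt\rho|w_0|+\|w\|+\|H^\top w-w_0y\|,\qquad\nu=\max_G\nu_G,\qquad b'=b+\delta\nu.$$

By (c),

$$\|g_G^-\|\le\|\hat g_G^-\|+2\delta\nu,\qquad\|\hat g_G^+\|\le\|T^{-1}g_G^+\|+2\delta\nu\le\|g_G^+\|+2\delta\nu.\tag{9}$$

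Starting from (b) and using (9) forward, all $g_G^-$ and $\hat g_G^-$ with $G$ not a sink have norm at most $CQb'$, and so does $\hat g_G^-$ at each sink.

Next start from (d) and use (9) backward along the tooth of $J_t$. Every group of that tooth has $\|\hat g_G\|\le CQb'\log n$. Since $\hat g_{J_t}=g_{I_t}-g_{I_{t-1}}$, summing gives

$$\|g_{I_t}-g_{I_0}\|\le CQ^2b'\log n.\tag{10}$$

By (b), $\|T^{-1}g_{I_0}^+\|\le2b$. Hence $\|T^{-1}g_{I_t}^+\|\le CQ^2b'\log n$. Using (9) backward along the tooth of $I_t$ gives the same bound for every $\hat g_G$ there. The definition of $\nu_G$ now yields

$$\nu\le CQ^{5/2}b'\log n\le C(b+\delta\nu)\log^{11}n.$$

Since $\delta=\log^{-12}n$, we conclude that $\nu\lessapprox b$ and $b'\le2b$.

**Step 3: evaluation on column $j$.** We have

$$\theta\langle z,w\rangle-w_0M_{ij}=\theta\langle g_{I_q}-g_{I_0},b_j\rangle+\sum_{k\in I_q}x_{I_q,k}Z_{kj}.$$

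For the input in the theorem, $g_{I_q}-g_{I_0}$ is independent of $b_j$. By (10), the first term has magnitude $\lessapprox\theta b$.

The vector $x_{I_q}$ is independent of $Z_{I_qj}$ given the factors. With $p=p_{I_qJ_{q+1}}$, Lemma 1 gives $\theta^2p\mu_{I_q}\ge1$. By Lemma 3 and (a), the second term has magnitude

$$\lessapprox\frac{\|x_{I_q}\|}{\sqrt p}+\frac{\|x_{I_q}\|_\infty}p\le(\theta+\theta^2\sqrt\rho)\nu\lessapprox\theta b.\qquad∎$$

### C. Proof of Theorem 4

**Step 1: two hypotheses.** Decompose orthogonally

$$\tilde a_i=f\otimes u_i+\tilde a_i^\perp,\qquad\tilde b_j=f'\otimes u_j+\tilde b_j^\perp.$$

Reveal $\tilde a_i^\perp$, $\tilde b_j^\perp$ and the Gaussian vectors of all vertices outside $V_r\cup\{i,j\}$. These have at most $4D(2r\log n+2)\le h/2$ blocks in total. Let $\mathcal H\subseteq\mathbb R^h$ be the orthogonal complement of those blocks.

The projections $\zeta_i,\zeta_j$ of $u_i,u_j$ onto $\mathcal H$ are independent standard Gaussians there. Let $\zeta_j'$ be the reflection of $\zeta_j$ in $\zeta_i^\perp$. Reveal $u_i$, $u_j-\zeta_j$ and the unordered pair $\{\zeta_j,\zeta_j'\}$. For each ordinary vertex, also reveal the components of its blocks orthogonal to the plane spanned by $\zeta_i,\zeta_j$.

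What remains hidden is a fair choice between $\zeta_j$ and $\zeta_j'$, together with an independent planar standard Gaussian $\zeta_u$ at each ordinary node $u$. With probability at least $0.9$,

$$\|\zeta_i\|^2,\|\zeta_j\|^2\in[h/4,2h],\qquad c\sqrt h\le|\langle\zeta_i,\zeta_j\rangle|\le C\sqrt h.$$

This event is determined by the revealed variables. On it, the two choices give values of $M_{ij}$ that differ by at least $c\lambda\sqrt h\,|f^\top W_{ij}f'|$. Also $\zeta_j'=O\zeta_j$ for a planar rotation $O$ with $\|O-I\|^2\le C/h$.

**Step 2: a surrogate channel.** Each entry has the form

$$M_{kl}=M^0_{kl}+\lambda\sum_{e=uu'}\omega_e\langle\zeta_u,\zeta_{u'}\rangle,\qquad|\omega_e|\le1.$$

Here $M^0_{kl}$ is revealed and the sum runs over the edges that the entry owns. For this formula, give entry $(i,j)$ the single edge $ij$.

Put $\gamma_{kl}=\sqrt{\eta/6}$, multiplied by $\sqrt h$ in row $i$ and column $j$, so that $\gamma_{kl}\le1/4$. Let $[\cdot]$ denote clipping to $[-\frac12,\frac12]$. Generate each observation as follows.

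1. Choose a uniform slot.
2. Draw a sign $S_{kl}$ with mean $\phi_e=[10D\lambda\omega_e\langle\zeta_u,\zeta_{u'}\rangle/\gamma_{kl}]$, or with mean zero if the slot is empty.
3. With probability $P_{kl}$, output a sign with mean $[M^0_{kl}]+\gamma_{kl}S_{kl}$.

By Gaussian tail bounds and (5), with probability $1-o(1)$ over the factors nothing is clipped. In that case the output has the correct law. It therefore suffices to study the surrogate.

**Step 3: erasures.** Signs with means $x,x'$ have KL divergence between $(x-x')^2/2$ and $(x-x')^2/(1-x'^2)$. Hence the last operation above multiplies divergence by at most $6P_{kl}\gamma_{kl}^2$. This is exactly the factor for a channel that reveals $S_{kl}$ with that probability and erases it otherwise.

Replace the channels by these erasure channels one at a time. By the chain rule, conditioning on all other outputs, the divergence between the hypotheses does not decrease. Reveal the slots too. The open edges then have the law specified in Section V-B.

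**Step 4: rotation.** Fix the open edges and a minimum cut. Under the second hypothesis, replace $\zeta_u$ by $O\zeta_u$ at the ordinary nodes on the side of $j$. This preserves their law.

The two hypotheses now give the same $\phi_e$ except on the cut and on $ij$. On a cut edge, the mean squared difference is at most $C\|O-I\|^2\le C/h$. The edge $ij$ is open with probability at most $\eta h$. By convexity, the divergence is at most $C(\mathbb EX/h+\eta h)\le2Cc_0$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $0.1$. Any estimator then errs by at least half the separation with probability at least $0.9\cdot0.45-o(1)\ge1/3$. ∎

## Appendix C: Proofs for Section IV

### A. Proof of Theorem 1

First suppose that $(R,\tau)$ is feasible and $\sum_{t>r}\lambda_t^2\le r\tau$. We show that

$$(\hat M^{r,\tau}-M_{ij})^2\lessapprox r\tau.\tag{11}$$

We have $\theta^2\rho\lessapprox r\tau$. If $\theta^2\rho>1$, then (11) follows from Lemma 2.

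Otherwise, let $\zeta_1,\dots,\zeta_{q\rho}$ be the columns of $(I+H^\top H)^{-1/2}$. They satisfy $\|\zeta_t\|^2+\|H\zeta_t\|^2=1$. Apply Theorem 3 with rows and columns exchanged, the spine reversed and $w_0=0$. This gives $|\langle y,\zeta_t\rangle|\lessapprox1$. The minimum value in (3) is therefore

$$y^\top(I+H^\top H)^{-1}y=\sum_t\langle y,\zeta_t\rangle^2\lessapprox\rho.$$

Theorem 3 with the input $(1,\hat w)$ now proves (11). Take $\Gamma_1$ large enough to cover (11) and the bound on $M_{ij}^2$. A union bound covers all entries and levels with probability at least $1-n^{-10}$.

Now fix $r$ and put $u=r/d_{ij}(\Gamma r)+\sum_{t>r}\lambda_t^2$. If $u\le1/2$, choose a dyadic $\varepsilon\in(u,2u]$. Since $R\le\Gamma r$, each level $\varepsilon'\ge\varepsilon$ has $r(\varepsilon')\ge r$ and so meets the hypotheses of (11). All these intervals contain $M_{ij}$, and hence $|\hat M_{ij}-M_{ij}|\le2\sqrt{\Gamma_1\varepsilon}$.

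In every case the error is at most $2\sqrt{\Gamma_1}$. This proves the probability bound. The bound in expectation follows from Cauchy–Schwarz, because $|\hat M_{ij}|\le\sqrt{\Gamma_1}$, $\mathbb EM_{ij}^4\le C$ and $u\ge1/n$. ∎

### B. Proof of Theorem 2

Put $\eta=c_1\min\{r\tau,1\}/h$, with $c_1$ small relative to $c_0$. Since $(r,\tau)$ is infeasible, the network has a cut of capacity less than one. As $2r\le h$, its edges satisfy

$$\eta h\Big(\sum_{(i^\circ,l)\text{ cut}}P_{il}s_l+\sum_{(k,j^\circ)\text{ cut}}P_{kj}s_k\Big)+2\eta\sum_{(k,l)\text{ cut}}P_{kl}s_ks_l\le\frac{\eta h}\tau\le c_1h.\tag{12}$$

Let $\chi_v=1$ for $v=i$ and for the ordinary vertices on the side of $i^\circ$. Let $\chi_v=0$ for all other vertices.

**Arbitrary entries.** Let $\Delta_p$ be the $p\times p$ matrix with $1$ on the diagonal and $-1$ just above it. Then $\mathbf 1^\top\Delta_p=e_1^\top$, $\Delta_p\mathbf 1=e_p$ and $\|\Delta_p^{-1}\|\le p$.

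Take $B=4D$ and $W_0=\Delta_{2D}\oplus\Delta_{2D}$. Let $W_1$ be zero except for a copy of $\Delta_D$ in rows $D+1,\dots,2D$ and columns $2D+1,\dots,3D$. Put $\epsilon=\delta/(12D)$. Since $W_1W_0^{-1}W_1=0$,

$$W_{kl}:=W_0+\epsilon(\chi_k-\chi_l)W_1=(I+\epsilon\chi_kW_1W_0^{-1})\,W_0\,(I-\epsilon\chi_lW_0^{-1}W_1).$$

The outer matrices are within $\delta/3$ of the identity. Absorbing them into the factors shows that (5) satisfies Assumption 1 with $W=\lambda W_0\otimes I_h$. Its rank is $4Dh\le\Gamma r$, and $\lambda_1^2\le4\lambda^2\le\tau$.

Let $f$ and $f'$ be the normalized indicators of the first and last $2D$ coordinates. Then

$$f^\top W_{il}=\frac{(e_1+\epsilon(1-\chi_l)e_{2D+1})^\top}{\sqrt{2D}},\qquad W_{kj}f'=\frac{e_{4D}+\epsilon\chi_ke_{2D}}{\sqrt{2D}},\qquad f^\top W_{ij}f'=\frac\epsilon{2D}.$$

Call an edge arising from $W_1$ a *bridge*. Only entries that cross the cut own bridges.

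Give node $(v,t)$ height $t$ if $t\le2D$, and height $t-D$ otherwise. An edge between ordinary nodes changes the height by at most one. A bridge between ordinary nodes has both heights in $[D+1,2D]$. Node $i$ attaches at height $1$, or by a bridge at height $D+1$. Node $j$ attaches at height $3D$, or by a bridge at height $2D$.

Call an open simple path of $D-1$ edges on ordinary nodes an *arm*. Every open simple path from $i$ to $j$ contains one of the following:

- a bridge at $i$ or $j$ whose other end starts an arm;
- a bridge between ordinary nodes whose two ends start disjoint arms.

Indeed, the heights give the first case if either end edge is a bridge. Otherwise the path runs from height $1$ in the first copy of $\Delta_{2D}$ to height $3D$ in the second, which gives the second case. So $X$ is at most the number of such bridges.

Let $\pi_t(v)$ be the maximum, over the nodes of $v$, of the probability of starting an open simple path of $t$ edges on ordinary nodes. Set it to zero at $i$ and $j$. Each entry opens at most one edge, so a union bound over the first edge gives $\pi_{t+1}\le\min\{1,\eta P\pi_t\}$. By Lemma 4,

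$$\pi_{D-1}\le s+2^{1-D}\sqrt{2n}\le s+n^{-3}.$$

A bridge and its arms use distinct entries. On a finite product space, the probability that two events occur on disjoint sets of coordinates is at most the product of their probabilities [20]. Hence (12) gives $\mathbb EX\le c_1h+1\le c_0h$.

Theorem 4 yields a squared error of at least $c\lambda^2h\epsilon^2/D^2\ge\min\{r\tau,1\}/\Gamma$.

**Entries with $i,j\in V_{2r}$.** Take $B=1$ and $W_{kl}=f=f'=1$. It again suffices to show $\mathbb EX\le Cc_1h$.

Let $\pi^j(v)$ be the probability that an ordinary vertex $v$ has an open path to $j$ avoiding $i$. Then $\pi^j\le\min\{1,\eta P\pi^j+\psi^j\}$, where $\psi^j_v=\eta hP_{vj}\le c_1\tau rP_{vj}$.

The columns in positions $r+1,\dots,2r$ of the community of $j$ dominate column $j$ of $P$. Call $j$ *supported* if at least half of them have $s=1$. In that case $\psi^j\le\tau Ps/2$, and Lemma 4 gives $\pi^j\le s$.

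If $j$ is not supported, at least $r/2$ of these columns lie in $\mathcal U$. Equation (1) at one of them gives $\langle\psi^j,s\rangle\le c_1r$. Applying $P_{\mathcal{UU}}$ to their indicator gives $\sqrt{r/2}\,\|P_{\mathcal Uj}\|\le1/\tau$. With Lemma 4, this yields

$$\|\psi^j|_{\mathcal U}\|\le2c_1\sqrt r,\qquad\|(\pi^j-s)_+\|\le4c_1\sqrt r.$$

The same definitions and statements apply to $i$.

Suppose both $i$ and $j$ are supported. Remove the cut edges that lie on an open simple path from $i$ to $j$. An edge $kl$ between ordinary vertices does so with probability at most $2\eta P_{kl}s_ks_l$, by [20]. An edge $il$ does so with probability at most $\eta hP_{il}s_l$, and likewise at $j$. Thus (12) gives $\mathbb EX\le c_1h$.

Otherwise, by symmetry, suppose $i$ is not supported. Remove each open edge $il$ for which $l$ reaches $j$ while avoiding $i$. Then

$$\mathbb EX\le\langle\psi^i,\pi^j\rangle\le\langle\psi^i,s\rangle+\|\psi^i|_{\mathcal U}\|\,\|(\pi^j-s)_+\|\le(c_1+8c_1^2)r.\qquad∎$$

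### C. Proof of Corollary 1

If $r_{ij}\ge\Gamma$, apply Theorem 1 with $r=\lfloor r_{ij}/\Gamma\rfloor$, using $d_{ij}(\Gamma r)\ge r_{ij}^{2\beta}$ and $\sum_{t>r}t^{-2\beta}\le r^{1-2\beta}/(2\beta-1)$. If $r_{ij}<\Gamma$, the bound $\Gamma$ in Theorem 1 suffices.

For the lower bound, take $r=r_{ij}+1\le n$ and $\tau=(\Gamma r)^{-2\beta}<1/d_{ij}(r)$. The model of Theorem 2 has at most $\Gamma r$ nonzero singular values, each at most $(\Gamma r)^{-\beta}$. It therefore lies in $\mathcal F_\beta$, and every estimator has risk at least $r\tau/(3\Gamma)$ in it. ∎
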